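# The minimax rate of the empirical duality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well a constrained statistical learning problem can be solved through its parameterized empirical dual. Existing results bound the error by a Lagrange multiplier times the sum of an approximation error and a uniform convergence rate. We determine its worst-case order, up to universal constants, jointly in the sample size $N$, the model dimension $d$, the number of constraints $m$, the approximation error, the Slater margin, and the curvature of the objective. For strongly convex objectives, the model contributes $(d/N)\log(N/d)$ instead of $\sqrt{d/N}$, even if the parameterization is non-convex and the constraints have no curvature. A matching lower bound holds for every estimator, so the empirical dual is minimax rate-optimal. We also turn dual solutions into a deterministic predictor that satisfies the statistical constraints exactly and attains the same rate, without knowing the margin, the curvature, or the approximation error.

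## 1. Introduction

Requirements such as fairness and safety are naturally written as bounds on expected losses. The resulting learning problems are infinite dimensional and depend on an unknown distribution. Chamon, Paternain, Calvo-Fullana, and Ribeiro [1] proposed to parameterize the predictor, replace expectations by sample means, and solve the Lagrangian dual. Their main theorem bounds the error in the optimal value, called the *empirical duality gap*, by

$$(1+\|\lambda\|_1)L\epsilon+O\big(B\sqrt{d\log(N)/N}\big).\tag{1}$$

Here $\lambda$ is a multiplier, the losses are $B$-bounded and $L$-Lipschitz, and the models form an $\epsilon$-cover of the function class.

Later work extended this theory to pointwise constraints, non-convex losses, and equalities [2–4]. The bounds in [3, 4] multiply a uniform convergence rate by the largest of several multiplier norms, one of which is random. Some factor of this kind is necessary: Section 7 shows that (1) fails as stated. These bounds do not use curvature, and they are not accompanied by lower bounds.

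Obtaining a feasible predictor is a separate difficulty. Mixtures of models are nearly feasible, but predict at random [5]. Minimizers of the population Lagrangian violate the constraints by $O(\sqrt\epsilon)$ under strong convexity, smoothness, and a rank condition [6]. Augmented Lagrangians need further constraint qualifications [7]. For growing kernel classes, Rahimi, Pougkakiotis, and Kalogerias [8] learn the optimal value, but their feasibility guarantee has a residual that need not vanish. Sharper results are known for programs that are convex in the parameters [9, 10]. The closest to ours is due to Oliveira and Thompson [10], who obtain exact feasibility from a sample size proportional to the entropy of a near-optimal set times $\log m$.

In this work, we find the exact order of the gap. For $B=L=1$, Slater margin $\gamma$, curvature $\mu\ge0$, and an approximation error $\nu\le\epsilon$, it is

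$$\Gamma=\min\left\{1,\ \frac{\nu}{\gamma}+\frac1\gamma\sqrt{\frac{\log(m+1)}{N}}+\Psi_\mu\Big(\frac1\gamma\sqrt{\frac dN}\Big)\right\},\tag{2}$$

where

$$\Psi_\mu(a)=\begin{cases}a,&a\ge\mu,\\ (a^2/\mu)\log(e\mu/a),&a<\mu.\end{cases}$$

We first bound the parameterization gap (Section 3) and the empirical gap (Section 4). Together they show that the empirical dual attains (2) (Theorem 1). We then prove that no estimator does better, including the logarithm in $\Psi_\mu$ (Theorem 2). Finally, we attain (2) with a deterministic, exactly feasible predictor (Theorem 3). In the setting of [1], that predictor can be a single model, with $\epsilon$ in place of $\nu$.

## 2. Constrained statistical learning

Let $z=(x,y)$ have an unknown distribution $\mathcal D$, with $x$ in a Euclidean space $\mathcal X$. Let $\mathcal F$ be a class of measurable functions $\mathcal X\to[-1,1]$. Restricting the range is natural, since a bounded convex loss on the whole line is constant. Write $R_i(\phi)=\mathbb E\,\ell_i(\phi(x),y)$ for $i=0,\dots,m$, where $m\ge1$. The problem of interest is

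$$P^\star=\inf_{\phi\in\mathcal F}R_0(\phi)\quad\text{subject to}\quad R_i(\phi)\le c_i,\quad i=1,\dots,m.\tag{P-CSL}$$

Its Lagrangian is $\mathcal L(\phi,\lambda)=R_0(\phi)+\sum_{i\ge1}\lambda_i(R_i(\phi)-c_i)$. The parameterized models form a class $\mathcal P=\{f(\theta,\cdot)\}\subseteq\mathcal F$, which need not be convex.

Throughout, $\|\cdot\|$ is the $L_2(\mathcal D)$ norm, and $c,C$ are positive universal constants that may change between occurrences. Suprema are assumed measurable.

**A.1** Each $\ell_i(\cdot,y)$ is $L$-Lipschitz on $[-1,1]$ with values in $[0,B]$. The pseudo-dimension of $\mathcal P$, that is, the VC dimension of its subgraphs, is at most $d$, where $d\ge1$.

**A.2** For some $\gamma>0$ and $\phi\in\mathcal F$, we have $R_i(\phi)\le c_i-\gamma$ for all $i\ge1$. In addition, one of the following holds:

- (a) $\mathcal F$ and all $\ell_i(\cdot,y)$ are convex.
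- (b) $x$ has no atoms and $\mathcal F$ is decomposable: $\mathbf 1_S\phi+\mathbf 1_{S^c}\psi\in\mathcal F$ for all $\phi,\psi\in\mathcal F$ and Borel sets $S$.

Case (a) is the setting of [1]. Case (b) allows non-convex losses, as in [3, 4, 8].

Let $V(u)$ be the value of (P-CSL) with every $c_i$ replaced by $c_i-u$, and set $V(u)=\infty$ if that problem is infeasible. We measure the difficulty of the constraints by the slope

$$\Lambda(u)=\frac{V(u)-P^\star}{u},\qquad u>0.$$

The following facts are standard.

**Lemma 1.** *Under A.1 and A.2, there is $\lambda^\star\in\mathbb R^m_+$ with $\inf_{\phi\in\mathcal F}\mathcal L(\phi,\lambda^\star)=P^\star$. The function $\Lambda$ is nondecreasing and at least $\|\lambda^\star\|_1$. It satisfies $\Lambda(u)\le B/\gamma$ for $u\le\gamma$, and $\Lambda(u)\le\|\lambda_u\|_1$ for any Lagrange multiplier $\lambda_u$ of the problem defining $V(u)$.*

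*Proof.* See Appendix A.

**Definition 1.** The problem has *curvature* $\mu\in[0,L]$ if there is a measurable $\phi^\circ:\mathcal X\to[-1,1]$ such that

$$\mathcal L(f,\lambda^\star)-P^\star\ge\frac\mu2\|f-\phi^\circ\|^2\qquad\text{for all }f\in\mathcal P.\tag{3}$$

Every problem has curvature $0$, so (3) adds no assumption. In case (a), it holds with $\mu>0$ whenever $\ell_0(\cdot,y)$ is $\mu$-strongly convex, as are the square and logistic losses on a bounded interval. Indeed, $\mathcal L(\cdot,\lambda^\star)$ is then continuous and $\mu$-strongly convex on the $L_2$ closure of $\mathcal F$, and we take $\phi^\circ$ to be its minimizer there.

## 3. The parameterization gap

In [1], $\mathcal P$ is an *$\epsilon$-parameterization* if every $\phi\in\mathcal F$ is within $L_1(\mathcal D)$ distance $\epsilon$ of some model. The dual problem needs less than this, because it only minimizes weighted sums of risks.

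**Definition 2.** For a probability vector $w\in\mathbb R^{m+1}$, let $R_w=\sum_iw_iR_i$. The *approximation error* of $\mathcal P$ is

$$\nu=\sup_w\Big[\inf_{f\in\mathcal P}R_w(f)-\inf_{\phi\in\mathcal F}R_w(\phi)\Big].$$

A *mixture* is a finitely supported distribution $Q$ on $\mathcal P$. Risks and Lagrangians extend to mixtures by averaging, so that $R_i(Q)=\mathbb E_{f\sim Q}R_i(f)$.

**Proposition 1.** *Assume A.1 and A.2. For each $\phi\in\mathcal F$ and $\eta>0$, some mixture $Q$ satisfies*

$$R_i(Q)\le R_i(\phi)+\nu+\eta,\qquad i=0,\dots,m.\tag{4}$$

*Consequently, $P^\star\le\sup_{\lambda\ge0}\inf_{f\in\mathcal P}\mathcal L(f,\lambda)\le V(\nu)+\nu$.*

*Proof.* See Appendix A.

An $\epsilon$-parameterization has $\nu\le L\epsilon$. By Lemma 1, Proposition 1 therefore contains [1, Prop. 1]. The error $\nu$ can be much smaller than $L\epsilon$, as two cases show.

First, suppose the losses have $\beta$-Lipschitz derivatives and each $R_w$ has a minimizer $\phi_w$ in $\mathcal F$ with $\mathbb E[\sum_iw_i\ell_i'(\phi_w(x),y)\mid x]=0$. If every $\phi_w$ is within $L_2$ distance $\epsilon_2$ of a model, Taylor's theorem gives $\nu\le\beta\epsilon_2^2/2$.

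Second, $\nu\to0$ along any increasing sequence of classes whose union is $L_1$-dense in $\mathcal F$. The risk vectors of $\mathcal F$ form a bounded subset of $\mathbb R^{m+1}$, so each accuracy requires approximating only finitely many functions. In contrast, $\epsilon\to0$ along classes of finite pseudo-dimension requires $\mathcal F$ itself to be totally bounded.

## 4. The empirical gap

Given $N$ independent samples, let $\hat{\mathbb E}$, $\hat R_i$, and $\hat{\mathcal L}$ denote the empirical versions of $\mathbb E$, $R_i$, and $\mathcal L$. The empirical dual problem is

$$\hat D=\sup_{\lambda\in\mathbb R_+^m}\ \inf_{f\in\mathcal P}\ \hat{\mathcal L}(f,\lambda).\tag{D-CSL}$$

For $\delta\in(0,1)$, set

$$\zeta=B\sqrt{\frac{\log((m+1)/\delta)}N},\qquad\tau=\nu+\zeta.$$

We bound $\hat D$ from above using one fixed mixture and from below using one fixed multiplier. This asymmetric treatment is familiar in stochastic programming [9, 10].

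**Proposition 2.** *Assume A.1, A.2, and curvature $\mu$. Each of the following holds with probability at least $1-\delta$.*

*(i) For a fixed $u\ge0$ with $V(u)<\infty$, some mixture $Q$ satisfies*

$$\hat R_0(Q)\le V(u)+\tau,\qquad\hat R_i(Q)\le c_i-u+\tau,\quad i\ge1.$$

*(ii) With $A^\star=1+\|\lambda^\star\|_1$,*

$$\inf_{f\in\mathcal P}\hat{\mathcal L}(f,\lambda^\star)\ge P^\star-A^\star B\sqrt{\frac{\log(1/\delta)}{2N}}-C\,\Psi_\mu\Big(A^\star L\sqrt{\frac dN}\Big).$$

*Proof.* See Appendix B.

In part (ii), models far from $\phi^\circ$ have larger relative sampling fluctuations, but (3) offsets them. We quantify this with the offset method of Liang, Rakhlin, and Sridharan [11].

## 5. The empirical duality gap

The two parts of Proposition 2 give the upper bound.

**Theorem 1.** *Assume A.1, A.2, and curvature $\mu\ge0$. Each of the following holds with probability at least $1-\delta$:*

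$$\hat D-P^\star\le\big(1+\Lambda(\tau)\big)\left(\nu+B\sqrt{\frac{\log((m+1)/\delta)}N}\right),\tag{5}$$

$$P^\star-\hat D\le(1+\|\lambda^\star\|_1)B\sqrt{\frac{\log(1/\delta)}{2N}}+C\,\Psi_\mu\Big((1+\|\lambda^\star\|_1)L\sqrt{\frac dN}\Big).\tag{6}$$

*Proof.* If $V(\tau)=\infty$, then (5) is trivial. Otherwise, apply Proposition 2(i) with $u=\tau$. For every $\lambda\ge0$,

$$\inf_f\hat{\mathcal L}(f,\lambda)\le\hat{\mathcal L}(Q,\lambda)\le V(\tau)+\tau=P^\star+(1+\Lambda(\tau))\tau.$$

For (6), use $\hat D\ge\inf_f\hat{\mathcal L}(f,\lambda^\star)$ and Proposition 2(ii). ∎

The dimension $d$ is absent from (5), and $\nu$ and $m$ are absent from (6). Both right-hand sides are deterministic, and no strict feasibility of the empirical problem is assumed. For comparison with [3, 4], taking $u=0$ instead gives (5) with $\|\hat\lambda\|_1$ in place of $\Lambda(\tau)$, for any maximizer $\hat\lambda$ of (D-CSL).

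When $\mu=0$, the complexity term is of order $\sqrt{d/N}$, as chaining would also give in [3, 4]. When $\mu>0$, it is of order $(d/N)\log(N/d)$ for large $N$. The next result shows that these rates cannot be improved by any method.

**Theorem 2.** *Let $\gamma\in(0,1/8]$, $\mu\in[0,1/4]$, $\nu\ge0$, and let $d,m,N$ be positive integers. There exist losses, thresholds, classes $\mathcal P\subseteq\mathcal F$, and a finite family of distributions with the following properties.*

*The loss $\ell_0$ is $\mu$-strongly convex. Under every distribution in the family, A.1 and A.2(a) hold with $B=L=1$ and margin $\gamma$, and the approximation error is at most $\nu$. With $\Gamma$ as in (2):*

*(i) Every estimator $\hat P$ based on $N$ samples satisfies $\Pr(|\hat P-P^\star|\ge c\Gamma)\ge1/4$ under some distribution in the family.*

*(ii) For every learner that maps $N$ samples to $\hat\phi\in\mathcal F$, there is a distribution in the family under which, with probability at least $1/4$, either $\hat\phi$ is infeasible or $R_0(\hat\phi)\ge P^\star+c\Gamma$.*

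*Proof.* See Appendix C.

**Corollary 1.** *Over all problems with the properties listed in Theorem 2, the smallest error with which $P^\star$ can be estimated with probability $4/5$ is of order $\Gamma$. It is attained by $\min\{\hat D,1\}$.*

*Proof.* The lower bound is Theorem 2(i). For the upper bound, take $\delta=1/10$. If $\tau\le\gamma$, Lemma 1 gives $\|\lambda^\star\|_1\le\Lambda(\tau)\le1/\gamma$, and we apply Theorem 1 and (9) below. If $\tau>\gamma$, then $\Gamma\ge c$, while both $P^\star$ and the estimate lie in $[0,1]$. ∎

In particular, when $\nu$ is negligible, a small accuracy $\eta\le\mu$ requires and is achieved by

$$N\asymp\frac{\log(m+1)}{\gamma^2\eta^2}+\frac{d\log(e\mu/\eta)}{\gamma^2\mu\eta}$$

samples. Uniform convergence asks for $(d+\log m)/(\gamma^2\eta^2)$. A similar $\gamma^{-2}$ cost of exact feasibility is known for constrained Markov decision processes [12].

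## 6. Recovering a feasible predictor

Theorem 1 concerns values only. To obtain a predictor, we use three independent samples of size $N$: one to solve tightened dual problems, one to round their solutions, and one to validate them. Tightening for exact feasibility appears in [10, 13], and held-out data for constraints in [14]. In this section we assume $L\le B$, enlarging $B$ if necessary.

A mixture $Q$ is rounded to a function $\phi_Q\in\mathcal F$ in one of three ways. None of them uses labels.

- **Averaging**, in case (a). Take $\phi_Q=\bar f=\mathbb E_{f\sim Q}f$.
- **Distillation**, in case (a) with an $\epsilon$-parameterization. Take a model $\phi_Q\in\mathcal P$ that minimizes the mean of $|f(x)-\bar f(x)|$ over the second sample, up to an error $\zeta/B$. This is model compression in the sense of [15].
- **Splicing**, in case (b). Fix a Borel injection $\pi:\mathcal X\to\mathbb R$. The values of $\pi$ on the second sample cut the line into $N+1$ intervals. For each interval, independently draw one model from $Q$ and use it whenever $\pi(x)$ lies in that interval. Rounding by cells appears in [16], and cells cut by sample points in [17].

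Let $\hat D(s)$ be the value of (D-CSL) on the first sample with thresholds $c_i-s$. By the minimax theorem, $\hat D(s)$ is the least $r_0$ among vectors $r$ in the closed convex hull of $\{(\hat R_0(f),\dots,\hat R_m(f)):f\in\mathcal P\}$ with $r_i\le c_i-s$ for all $i\ge1$. The mixtures in step 1 below therefore exist.

**Algorithm 1.** For $j=0,1,\dots$, let $s_j=2^{j+2}\zeta$ and proceed as follows.

1. If $\hat D(s_j)=\infty$, report failure. Otherwise, find a mixture $Q_j$ with
$$\hat R_0(Q_j)\le\hat D(s_j)+\zeta,\qquad\hat R_i(Q_j)\le c_i-s_j+\zeta,\quad i\ge1.\tag{7}$$
2. Round $Q_j$ to $\phi_j=\phi_{Q_j}$.
3. Return $\phi_j$ if, for every $i\ge1$, its mean loss $\ell_i$ on the third sample is at most $c_i-s_j/4$.

Step 1 can be carried out with unconstrained minimizations of weighted empirical risks, using multiplicative weights as in [5] and a search over the objective level. The algorithm does not use the values of $\gamma$, $\mu$, $\nu$, $\epsilon$, or $d$.

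**Theorem 3.** *There is a universal constant $C$ for which the following holds. Assume A.1, A.2, and curvature $\mu\ge0$. Let $\bar\nu=\nu$ for averaging and splicing, and $\bar\nu=L\epsilon$ for distillation. For $A\ge1$, put*

$$G=A(\bar\nu+\zeta)+\Psi_\mu\big(AL\sqrt{d/N}\big).$$

*If $A\ge1+\Lambda(CG/A)$, then with probability at least $1-4\delta$ Algorithm 1 returns a predictor $\hat\phi$ with*

$$R_i(\hat\phi)\le c_i\ \text{ for all }i\ge1,\qquad R_0(\hat\phi)\le P^\star+CG.\tag{8}$$

*Proof.* See Appendix D.

By Lemma 1, the choice $A=1+B/\gamma$ is admissible whenever $CG\le B$, which is the range in which the bound is informative. For $B=L=1$ and fixed $\delta$, averaging thus matches Theorem 2(ii).

Distillation returns a single, exactly feasible model whose excess risk is linear in $\epsilon$. It needs none of the strong convexity, smoothness, or rank conditions of [6]. Splicing has no feasibility residual, although its output lies in $\mathcal F$ and generally not in $\mathcal P$. These guarantees concern rounded solutions, whereas [6, 8] study the Lagrangian minimizers themselves.

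## 7. Example

This example shows that the multiplier must appear in the complexity term even when $\mathcal P=\mathcal F$ is convex.

Let $d\ge2$, $N\ge\max\{d,30\}$, and $\gamma\le1/8$. With probability $1/2$, let $x=0$ and $y=0$. Otherwise, let $x$ be uniform on $\{1,\dots,d-1\}$ and let $y$ be an independent uniform sign. Let $\mathcal P=\mathcal F$ consist of all functions $\{0,\dots,d-1\}\to[-1,1]$, and take

$$\ell_0(t,y)=\tfrac12+\tfrac14t(1-y^2),\qquad\ell_1(t,y)=\tfrac12-2\gamma t(1-y^2)-\tfrac14yt,\qquad c_1=\tfrac12.$$

The margin is $\gamma$, $P^\star=1/2$, and $\lambda^\star=1/(8\gamma)$. The function $\mathcal L(\cdot,\lambda^\star)$ is constant, so it has infeasible minimizers.

The empirical problem is a feasible linear program. Let $\hat p$ be the fraction of samples with $x=0$, let $Z_j=\sum_{n:x_n=j}y_n$, and let $S=N^{-1}\sum_{j\ge1}|Z_j|$. It is optimal to take $\phi(j)=\operatorname{sign}Z_j$ for $j\ge1$, which gives

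$$P^\star-\hat D=\min\{\hat p/4,\ S/(32\gamma)\}.$$

Put $v=N/(2(d-1))\ge1/2$. Then $\mathbb EZ_j^2=v$ and $\mathbb EZ_j^4\le v+3v^2\le5v^2$, so Hölder's inequality gives $\mathbb E|Z_j|\ge\sqrt{v/5}$. Hence $\mathbb ES\ge\sqrt{(d-1)/(10N)}$ and $\mathbb ES^2\le5(\mathbb ES)^2$.

By the Paley–Zygmund inequality, $S\ge\mathbb ES/2$ with probability at least $1/20$. Also, $\Pr(\hat p<1/4)\le e^{-N/8}\le1/40$. With probability at least $1/40$, therefore,

$$P^\star-\hat D\ge c\min\big\{1,\ \gamma^{-1}\sqrt{d/N}\big\}.$$

For $d=2$, $\gamma=N^{-1/4}$, and large $N$, the gap is at least $cN^{-1/4}$. Since $\epsilon$ can be taken arbitrarily small, this contradicts (1).

## 8. Conclusion

The empirical dual estimates the value of a constrained learning problem at the minimax rate (2), and a deterministic, exactly feasible predictor attains the same rate. Curvature of the objective reduces the cost of model complexity, but not that of approximation or of estimating the constraints. The rate is a worst case over model classes with given $d$ and $\nu$, so particular classes may do better. We have kept to scalar predictions, one data distribution, and inequality constraints, and have not determined sharp rates for the further settings of [2–4].

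## Appendix A. Proofs of Lemma 1 and Proposition 1

Write $R(\phi)=(R_0(\phi),\dots,R_m(\phi))$.

*Proof of Lemma 1.* The set $\{r:r\ge R(\phi)\text{ for some }\phi\in\mathcal F\}$ is convex. In case (a), this follows from Jensen's inequality. In case (b), we argue as in [3, 4]. For $\phi,\psi\in\mathcal F$, the map

$$S\mapsto R(\mathbf 1_S\phi+\mathbf 1_{S^c}\psi)-R(\psi)$$

is a non-atomic vector measure. By Lyapunov's theorem its range is convex, so it contains the segment from $0$ to $R(\phi)-R(\psi)$.

It follows that $W(v)=\inf\{R_0(\phi):R_i(\phi)\le c_i-v_i,\ i\ge1\}$ is convex on $\mathbb R^m$. It is nondecreasing and finite near $0$, so it has a subgradient $\lambda^\star\ge0$ at $0$:

$$W(v)\ge P^\star+\lambda^\star\cdot v.$$

Taking $v_i=c_i-R_i(\phi)$ gives $\mathcal L(\phi,\lambda^\star)\ge P^\star$ for all $\phi$. By weak duality, the infimum equals $P^\star$. Taking $v=(u,\dots,u)$ gives $\Lambda(u)\ge\|\lambda^\star\|_1$.

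Convexity of $V$ makes $\Lambda$ nondecreasing, and $\Lambda(\gamma)\le B/\gamma$. Finally, a multiplier $\lambda_u$ satisfies $V(u)\le\mathcal L(\phi,\lambda_u)+u\|\lambda_u\|_1$ for all $\phi$. Taking the infimum over feasible $\phi$ gives $V(u)\le P^\star+u\|\lambda_u\|_1$. ∎

*Proof of Proposition 1.* Let $\mathcal K$ be the closed convex hull of $\{R(f):f\in\mathcal P\}$, which is compact. By the minimax theorem,

$$\min_{r\in\mathcal K}\max_i\big(r_i-R_i(\phi)\big)=\max_w\Big[\inf_{f\in\mathcal P}R_w(f)-R_w(\phi)\Big]\le\nu.$$

Risk vectors of mixtures are dense in $\mathcal K$, which proves (4).

If $R_i(\phi)\le c_i-\nu$ for all $i\ge1$, then for every $\lambda\ge0$,

$$\inf_f\mathcal L(f,\lambda)\le\mathcal L(Q,\lambda)\le R_0(\phi)+\nu+\eta(1+\|\lambda\|_1).$$

Letting $\eta\to0$ and taking the infimum over such $\phi$ gives the upper bound. The lower bound follows by taking $\lambda=\lambda^\star$. ∎

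## Appendix B. Proof of Proposition 2

We have $\Psi_\kappa(a)=a\,\psi(a/\kappa)$, where $\psi(t)=t\log(e/t)$ for $t<1$ and $\psi(t)=1$ for $1\le t\le\infty$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Hence $\Psi_\kappa(a)\le a$, and $\Psi_\kappa(a)$ is nondecreasing in $a$ and nonincreasing in $\kappa$. For $t\ge1$,

$$\Psi_{t\kappa}(ta)=t\Psi_\kappa(a),\qquad\Psi_{\kappa/t}(a)\le t\Psi_\kappa(a),\qquad\Psi_\kappa(ta)\le t^2\Psi_\kappa(a).\tag{9}$$

**Lemma 2.** *There is a universal $C_0$ with the following property. Let $g(t,z)\in[0,B']$ be $K$-Lipschitz in $t\in[-1,1]$. Fix $\phi:\mathcal X\to[-1,1]$, $\kappa\in[0,K]$, and $v>0$. With probability at least $1-e^{-2Nv^2/B'^2}$, every $f\in\mathcal P$ satisfies*

$$(\mathbb E-\hat{\mathbb E})\,g(f(x),z)\le\kappa\|f-\phi\|^2+C_0\Psi_\kappa\big(K\sqrt{d/N}\big)+v.$$

*Proof.* Let $Z=\sup_f\{(\mathbb E-\hat{\mathbb E})g(f(x),z)-\kappa\|f-\phi\|^2\}$ and $a=K\sqrt{d/N}$. Changing one sample changes $Z$ by at most $B'/N$. By the bounded differences inequality, it suffices to show that $\mathbb EZ\le C_0\Psi_\kappa(a)$.

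*Symmetrization.* Put $h=f-\phi$ and $g_h(z)=g(f(x),z)-g(\phi(x),z)-\frac\kappa2h(x)^2$. Since $(\mathbb E-\hat{\mathbb E})g(\phi(x),z)$ has mean zero,

$$\mathbb EZ=\mathbb E\sup_h\Big\{(\mathbb E-\hat{\mathbb E})g_h-\frac\kappa2(\mathbb E+\hat{\mathbb E})h^2\Big\}.$$

By Jensen's inequality, replacing the inner expectations by means over an independent copy of the sample can only increase this quantity. The quadratic penalty is then invariant under swapping a point with its copy. Let $\sigma_n$ be independent uniform signs, $\langle\sigma,h\rangle_N=N^{-1}\sum_n\sigma_nh(z_n)$, and $\|h\|_N^2=\hat{\mathbb E}h^2$. Random swaps give

$$\mathbb EZ\le2\,\mathbb E\sup_h\Big\{\langle\sigma,g_h\rangle_N-\frac\kappa2\|h\|_N^2\Big\}.$$

We use the contraction inequality in the form of [18, Thm. 7]. For any function $b$ and any $K'$-Lipschitz maps $\psi_n$,

$$\mathbb E\sup_t\Big\{b(t)+\sum_n\sigma_n\psi_n(t_n)\Big\}\le\mathbb E\sup_t\Big\{b(t)+K'\sum_n\sigma_nt_n\Big\}.$$

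Here $g_h(z_n)$ is a Lipschitz function of $h(x_n)$ with constant $K+2\kappa\le3K$. Therefore

$$\mathbb EZ\le2\,\mathbb E\sup_h\Big\{3K\langle\sigma,h\rangle_N-\frac\kappa2\|h\|_N^2\Big\}.\tag{10}$$

*Entropy bounds.* Condition on the sample. By Haussler's bound [19], for each $r\in(0,1]$ the class $\mathcal P-\phi$ has an $r$-net in $\|\cdot\|_N$ of log-cardinality at most $Cd\log(e/r)$. Dudley's inequality [20, Cor. 2.2.8] then gives

$$\mathbb E_\sigma\sup_h\langle\sigma,h\rangle_N\le C\sqrt{\frac dN},\qquad\mathbb E_\sigma\sup_{\|h-h'\|_N\le r}\langle\sigma,h-h'\rangle_N\le Cr\sqrt{\frac{d\log(e/r)}N}.\tag{11}$$

If $a\ge\kappa$, drop the penalty in (10) and use the first bound in (11).

If $a<\kappa$, take $r=a/\kappa$ and let $h'$ be the net point nearest to $h$. Since $\|h\|_N^2\ge\frac12\|h'\|_N^2-r^2$, the expression in braces in (10) is at most

$$\Big[3K\langle\sigma,h'\rangle_N-\frac\kappa4\|h'\|_N^2\Big]+\frac{\kappa r^2}2+3K\langle\sigma,h-h'\rangle_N.$$

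Call the bracket $Y_{h'}$. For $\theta=\kappa N/(18K^2)$,

$$\mathbb E_\sigma e^{\theta Y_{h'}}\le\exp\Big(\Big[\frac{9\theta^2K^2}{2N}-\frac{\theta\kappa}4\Big]\|h'\|_N^2\Big)=1.$$

Thus $\mathbb E_\sigma\max_{h'}Y_{h'}\le Cd\log(e/r)/\theta\le C(a^2/\kappa)\log(e/r)$. The second term equals $a^2/(2\kappa)$. By (11), the third contributes at most $C(a^2/\kappa)\sqrt{\log(e/r)}$. The sum is at most $C\Psi_\kappa(a)$. ∎

*Proof of Proposition 2.* For (i), choose $\phi$ with $R_i(\phi)\le c_i-u$ for $i\ge1$ and $R_0(\phi)\le V(u)+\zeta/8$. Take $Q$ from (4) with $\eta=\zeta/8$. This mixture does not depend on the sample. By Hoeffding's inequality, each event $\hat R_i(Q)>R_i(Q)+3\zeta/4$ has probability at most $\delta/(m+1)$. A union bound proves (i).

For (ii), apply Lemma 2 to $g=\ell_0+\sum_i\lambda_i^\star\ell_i$, with $B'=A^\star B$, $K=A^\star L$, $\kappa=\mu/2$, and $\phi=\phi^\circ$. For every $f\in\mathcal P$,

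$$\hat{\mathcal L}(f,\lambda^\star)\ge\mathcal L(f,\lambda^\star)-\frac\mu2\|f-\phi^\circ\|^2-C_0\Psi_{\mu/2}\big(A^\star L\sqrt{d/N}\big)-v.$$

Take $v=A^\star B\sqrt{\log(1/\delta)/(2N)}$ and use (3) and (9). ∎

## Appendix C. Proof of Theorem 2

It suffices to treat the three terms of (2) separately, each truncated at $1$, and to use the construction for the largest. We apply the second-moment method for testing against a mixture [21]. All constructions live on finite sets, which can be embedded in the real line.

**Reduction to testing.** Let $\mathcal D_1,\dots,\mathcal D_M$ have densities $1+g_\omega$ with respect to $\mathcal D_0$. Suppose the $g_\omega$ are orthogonal in $L_2(\mathcal D_0)$, with common squared norm $\sigma^2$, and that

$$N\sigma^2\le\log(M+1).\tag{12}$$

The $\chi^2$ divergence of $M^{-1}\sum_\omega\mathcal D_\omega^N$ from $\mathcal D_0^N$ equals $((1+\sigma^2)^N-1)/M\le1$. Their total variation distance is therefore at most $1/2$.

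Suppose also that $|P^\star(\mathcal D_\omega)-P^\star(\mathcal D_0)|\ge2\Delta$ for all $\omega$. If the event $|\hat P-P^\star(\mathcal D_0)|<\Delta$ has probability above $3/4$ under $\mathcal D_0$, it has probability above $1/4$ under some $\mathcal D_\omega$. Hence every estimator errs by at least $\Delta$ with probability at least $1/4$ under some member of the family.

In all constructions, $c_i=1/2$ and

$$\ell_0(t,y)=\tfrac12+\tfrac14t+\tfrac\mu2t^2.$$

The marginal of $x$ is the same throughout each family, so $R_0(\hat\phi)$ is a statistic. If $\hat\phi$ is feasible and $R_0(\hat\phi)<P^\star+\Delta$, this statistic is within less than $\Delta$ of $P^\star$. Thus (ii) follows from (i).

**The number of constraints.** Let $x$ be constant, and let $\mathcal P=\mathcal F$ be the constants $t\in[-1,1]$. Under $\mathcal D_0$, let $y$ be uniform on $\{\pm1\}^m$. For $i=1,\dots,m$, take

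$$\ell_i(t,y)=\tfrac12-2\gamma t+\tfrac14y_i,\qquad g_i=sy_i,\qquad s=\min\Big\{4\gamma,\sqrt{\log(m+1)/N}\Big\}.$$

Then (12) holds, and $t=1$ has margin at least $\gamma$ under every distribution. Feasibility means $t\ge0$ under $\mathcal D_0$ and $t\ge s/(8\gamma)$ under $\mathcal D_i$. The optimal values differ by at least $s/(32\gamma)$, which gives the second term of (2).

**A family of hidden patterns.** The other two terms use a single constraint, which may be repeated $m$ times. Let $q\ge2$ be a power of two, let $k\ge1$, and let $x=(u,v)$ be uniform on $\mathbb F_q^k\times\mathbb F_q$. For $\omega\in\mathbb F_q^k$, define

$$h_\omega(x)=\mathbf 1\{v-\omega\cdot u=0\}-\mathbf 1\{v-\omega\cdot u=1\}.$$

For $\omega\ne\omega'$, the pair $(v-\omega\cdot u,\ v-\omega'\cdot u)$ is uniform on $\mathbb F_q^2$. The $h_\omega$ are therefore centered and orthogonal, with $\mathbb Eh_\omega^2=\mathbb E|h_\omega|=\rho$, where $\rho=2/q$.

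Under the null distribution $\mathcal D_0$, let $y$ be an independent uniform sign. Define $M=q^k$ alternatives by $g_\omega=syh_\omega(x)$, with $s\in(0,1]$. Take

$$\ell_1(t,y)=\tfrac12-\gamma t-\tfrac14yt.$$

The constant $1$ has margin $\gamma$ under every distribution. Under the null, feasibility means $\mathbb E\phi\ge0$, so $P^\star=1/2$ whenever $\mathcal F$ contains the constants. Under alternative $\omega$, feasibility means $\gamma\mathbb E\phi+\frac s4\mathbb E[h_\omega\phi]\ge0$.

Put $b=s\rho/(8\gamma)$ and suppose that

$$b\le\tfrac12,\qquad s\ge16\gamma\mu,\qquad Ns^2\rho\le k\log q.\tag{13}$$

Then (12) holds. The function $\phi_\omega=h_\omega/2-b$ takes values in $[-1,1]$ and is feasible under alternative $\omega$. Since $\mu b\le1/8$ and $b\ge2\mu\rho$,

$$R_0(\phi_\omega)=\frac12-\frac b4+\frac{\mu b^2}2+\frac{\mu\rho}8\le\frac12-\frac b8.$$

So $\Delta=b/16$ is valid whenever $\mathcal F$ contains the constants and all $\phi_\omega$. It remains to choose the classes and the parameters.

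**The approximation error.** Assume $\nu>0$. Let $\mathcal P$ be the constants in $[-1,1]$. Let $\mathcal F$ consist of the $[-1,1]$-valued functions within $L_1$ distance $\nu$ of $\mathcal P$. Then $\mathcal F$ is convex and $\mathcal P$ is a $\nu$-parameterization of pseudo-dimension one.

Take $s=1$ and $k=N$. Let $\rho$ be the largest number of the form $2/q$ not exceeding $\min\{2\nu,4\gamma\}$. Then (13) holds, and $\phi_\omega\in\mathcal F$ because $\mathbb E|h_\omega/2|\le\nu$. Moreover, $b\ge\min\{\nu/(8\gamma),1/4\}$, which gives the first term of (2).

**The model dimension.** Let $\mathcal F$ contain all $[-1,1]$-valued functions, and let

$$\mathcal P=\big\{\xi\circ h_\omega:\ \omega\in\mathbb F_q^k,\ \xi:\{-1,0,1\}\to[-1,1]\big\}.$$

Under each distribution in the family, the law of $y$ given $x$ depends on $x$ only through one $h_\omega(x)$. Pointwise minimization shows that each $R_w$ is minimized over $\mathcal F$ by a member of $\mathcal P$. The approximation error is thus zero.

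We next bound the pseudo-dimension independently of $q$. Suppose the sets $\{x:v-\omega\cdot u=0\}$ shatter $x_1,\dots,x_n$. For $j=0,\dots,n$, the vectors $\omega$ whose set contains $x_1,\dots,x_j$ form a nonempty affine subspace of $\mathbb F_q^k$. These subspaces strictly decrease, so $n\le k$. The same holds with $1$ in place of $0$.

By Sauer's lemma, the $h_\omega$ have at most $(en/k)^{2k}$ restrictions to any $n\ge k$ points. For a fixed restriction and fixed thresholds, the three values of $\xi$ produce at most $(n+1)^3$ threshold patterns. Shattering by subgraphs thus requires

$$2^n\le(en/k)^{2k}(n+1)^3,$$

which forces $n\le C_1k$ for a universal integer $C_1$.

If $d<C_1$, the third term of (2) is at most a constant times the second, and there is nothing more to prove. Otherwise, take $k=\lfloor d/C_1\rfloor$ and $a=\gamma^{-1}\sqrt{k/N}$. By (9), it suffices to satisfy (13) with $b\ge c\min\{1,\Psi_\mu(a)\}$.

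*Case $a\ge20\mu$.* Take $q=2$ and $s=\gamma\min\{4a/5,4\}$. Then (13) holds, since $(4/5)^2<\log2$. We get $b=\min\{a/10,1/2\}$, which suffices because $\Psi_\mu(a)\le a$.

*Case $a<20\mu$.* Take $s=16\gamma\mu$ and put $T=Ns^2/k=256\mu^2/a^2>0.64$. Let $q\ge2$ be the smallest power of two with $q\log q\ge2T$. Then (13) holds, with $b=4\mu/q$.

We claim that $q\le CT/\log(e+T)$. This is immediate if $q=2$. If $q\ge4$, minimality gives $(q/2)\log(q/2)<2T$, while $q^2\ge2T$ gives $\log(q/2)\ge c\log(e+T)$. The claim follows, and therefore

$$b\ge c\,\frac{\mu\log(e+T)}T\ge c\,\frac{a^2}\mu\log\Big(e+\frac\mu a\Big)\ge c\,\Psi_\mu(a).$$

This gives the third term of (2). ∎

## Appendix D. Proof of Theorem 3

**Lemma 3.** *Let $Q$ be a mixture independent of the second sample, and let $v>0$. With probability at least $1-(m+1)e^{-Nv^2/B^2}$,*

$$R_i(\phi_Q)\le R_i(Q)+e_0+8v,\qquad i=0,\dots,m.$$

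*Here $e_0=0$ for averaging and splicing, and $e_0=2L\epsilon+2\zeta+8C_0\Psi_L(L\sqrt{d/N})$ for distillation.*

*Proof.* For averaging, this is Jensen's inequality.

*Distillation.* Let $\hat{\mathbb E}$ refer to the second sample, and put $v'=2v/B$. Since $\bar f\in\mathcal F$, some model fixed in advance is within $L_1$ distance $\epsilon$ of it. Hoeffding's inequality for that model shows that $h=\phi_Q-\bar f$ satisfies

$$\hat{\mathbb E}|h|\le\epsilon+v'+\zeta/B.$$

Apply Lemma 2 to $g(t,z)=|t-\bar f(x)|$, with $K=1$, $B'=2$, $\kappa=1/4$, and $\phi=\bar f$. Since $\|h\|^2\le2\mathbb E|h|$, it gives

$$\tfrac12\mathbb E|h|\le\hat{\mathbb E}|h|+C_0\Psi_{1/4}\big(\sqrt{d/N}\big)+v'.$$

Each of these two bounds fails with probability at most $e^{-2Nv^2/B^2}$. Together with $L\le B$ and (9), they give $L\,\mathbb E|h|\le e_0+8v$. Finally, $R_i(\phi_Q)\le R_i(\bar f)+L\,\mathbb E|h|$ and $R_i(\bar f)\le R_i(Q)$.

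*Splicing.* The variable $\pi(x)$ has no atoms, so the masses $p_0,\dots,p_N$ of the intervals are uniformly distributed on the simplex. For nonnegative integers $b_k$,

$$\mathbb E\prod_kp_k^{b_k}=\frac{N!\prod_kb_k!}{(N+\sum_kb_k)!}\le\prod_k\frac{b_k!}{(N+1)^{b_k}}.$$

Fix $i$ and write $X=R_i(\phi_Q)-R_i(Q)=\sum_kp_k\xi_k$. Given the sample, the $\xi_k$ are independent, centered, and bounded by $B$ in absolute value. Expanding the hyperbolic cosines and using the moment bound, for $0\le\theta B\le(N+1)/2$ we get

$$\mathbb Ee^{\theta X}\le\mathbb E\prod_k\cosh(\theta Bp_k)\le\Big(1-\frac{\theta^2B^2}{(N+1)^2}\Big)^{-(N+1)}\le e^{2\theta^2B^2/(N+1)}.$$

For $0<t\le B$, the choice $\theta=(N+1)t/(4B^2)$ gives $\Pr(X>t)\le e^{-Nt^2/(8B^2)}$. For $t>B$, the probability is zero. Take $t=8v$ and a union bound over $i$. ∎

*Proof of Theorem 3.* By (9),

$$\alpha:=G/A=\bar\nu+\zeta+\Psi_{\mu/A}\big(L\sqrt{d/N}\big)\ge\tau.$$

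Let $K_0=512(C_0+1)$. We prove the theorem with $C=6K_0$. Let $J$ be the first index with $s_J\ge K_0\alpha$, and put $S=s_J$. Then $J\ge7$ and $S\le2K_0\alpha$.

Set $\beta=(16C_0+1)\alpha$, so that $2\alpha+\beta\le S/8$. Write $p=\delta/(m+1)=e^{-N\zeta^2/B^2}\le1/2$. By Lemma 1, $1+\|\lambda^\star\|_1\le A$.

*Step 1: the tightened duals are small.* Apply Proposition 2(i) with $u=S+\tau$. Since $u\le C\alpha$, we have $\Lambda(u)\le A-1$. With probability at least $1-\delta$, for all $j\le J$,

$$\hat D(s_j)\le\hat D(S)\le V(u)+\tau\le P^\star+A(S+\alpha).\tag{14}$$

In particular, the algorithm does not report failure at any $j\le J$.

*Step 2: the Lagrangian controls each risk.* Let $\mathcal E(Q)=\mathcal L(Q,\lambda^\star)-P^\star$. By (3), $\mathcal E(Q)\ge\frac\mu2\mathbb E_{f\sim Q}\|f-\phi^\circ\|^2$.

Apply Lemma 2 to each $\ell_i$, with $\kappa=\mu/(16A)$, $\phi=\phi^\circ$, and $v=\zeta$. Average over $f\sim Q$ and use (9). With probability at least $1-\delta$, all mixtures satisfy

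$$R_i(Q)\le\hat R_i(Q)+\frac{\mathcal E(Q)}{8A}+\beta,\qquad i=0,\dots,m.\tag{15}$$

*Step 3: the mixtures are good.* Let $j\le J$. By (7), $\hat R_i(Q_j)\le c_i$ for $i\ge1$. Sum (15) with weights $(1,\lambda^\star)$ and use (7) and (14) to get

$$\mathcal E(Q_j)\le A(S+\alpha)+\zeta+\tfrac18\mathcal E(Q_j)+A\beta.$$

Hence $\mathcal E(Q_j)\le\frac87A(S+2\alpha+\beta)\le2AS$. Substituting into (15) gives

$$R_0(Q_j)\le P^\star+2AS\qquad(j\le J),\tag{16}$$

$$R_i(Q_J)\le c_i-S+\zeta+S/4+\beta\le c_i-5S/8\qquad(i\ge1).\tag{17}$$

*Step 4: rounding.* Condition on the first sample and apply Lemma 3 to $Q_0,\dots,Q_J$, with $v=S/128=2^{J-5}\zeta$. Since $\mu/A\le L$, we have $e_0\le(2+8C_0)\alpha\le S/16$. Every rounding therefore increases each risk by at most $S/8$, except with probability at most

$$(J+1)(m+1)p^{4^{J-5}}\le(J+1)(m+1)p^{J+1}\le\delta.$$

Here we used $4^{J-5}\ge J+1$ for $J\ge7$.

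*Step 5: validation.* Regard $\phi_j$ as defined for every $j$ with $\hat D(s_j)<\infty$, whether or not the algorithm reaches it. These candidates are independent of the third sample. By Hoeffding's inequality, for all such $j$ and all $i\ge1$, the validation mean is within $s_j/4=2^j\zeta$ of $R_i(\phi_j)$, except with probability at most

$$2m\sum_{j\ge0}p^{2\cdot4^j}\le\tfrac83mp^2\le\delta.$$

On this event, every accepted candidate is feasible.

The events of Steps 1, 2, 4, and 5 hold together with probability at least $1-4\delta$. By (17) and Step 4, $R_i(\phi_J)\le c_i-S/2$ for all $i\ge1$, so $\phi_J$ would be accepted. The algorithm therefore returns a feasible $\phi_j$ with $j\le J$. By (16) and Step 4,

$$R_0(\phi_j)\le P^\star+3AS\le P^\star+6K_0G,$$

which is (8). ∎
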